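# Optimal Horizons for Generative Market Equilibrium Models with Own-Position Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the generator of the Reinforced-GAN algorithm of Kratsios, Shi, Sun and Zhang can approximate a market equilibrium with trading costs. In their experiments, an agent's network sees time, the agent's own position and the Brownian motion. We study their linear-quadratic benchmark with quadratic costs, distinct risk aversions, at least three agents and generic endowments. In continuous time, this generator has an error floor that no network size removes. From all but finitely many starting times, the longest expected period of accuracy $\varepsilon$ has order $\varepsilon^{2/5}$, and three neurons attain this order. From these times, the least integrated squared error on a short window of length $h$ is asymptotic to $\kappa^2h^6/4320$, with $\kappa$ explicit. This constant comes from a general theorem: under smoothness, nondegeneracy and scaling assumptions, no such feedback beats regression on its own inputs to leading order. We also give two ways to remove the benchmark's floor in mean square. One is to supply the exact equilibrium return as an input. The other is an Euler scheme with vanishing step, which succeeds exactly when the permitted product of step size and Lipschitz constant exceeds one.

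**Key words.** Multi-agent equilibrium models, trading costs, neural feedback, lower bounds, monotone flows.

## 1. Introduction

Equilibrium models with trading costs explain how liquidity shapes returns and volatilities, but few can be solved explicitly. Quadratic costs lead to linear or Riccati systems [3, 7, 13], while more general models are treated numerically [6]. For markets with many agents, Kratsios, Shi, Sun and Zhang [9] proposed the Reinforced-GAN algorithm, in which a generator learns the trading rates and a discriminator learns the price. Their main guarantee [9, Theorem 3.3] concerns networks with $\tilde O(1/\varepsilon)$ parameters and holds up to a small positive stopping time.

One might expect larger networks to extend this time to the whole horizon. For the generator used in their experiments, they do not. It gives each agent only that agent's position and the Brownian motion. The position then solves a scalar differential equation, so two histories with a common future cannot exchange order. In equilibrium they do exchange order, because trading also depends on the other agents' positions.

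**Contributions.** Items 1, 2, 4 and 5 concern trading rates in the quadratic-cost benchmark of [9], with distinct risk aversions. Each hypothesis on the endowments holds generically for three or more agents, unless stated otherwise.

1. There is an error floor on every time window, uniformly over all networks, exactly when the endowments excite at least two modes of the economy (Theorem 3.1).
2. At a regular starting time, the optimal horizon for accuracy $\varepsilon$ and failure probability $p\in[\varepsilon^2,1/2]$ has order $(\varepsilon^2/\log(1/p))^{1/5}$. Three neurons attain it (Theorem 3.2).
3. For general targets satisfying Assumption 3.3, we find the exact leading constant of the least mean-square error on short windows (Theorem 3.4). For smooth, nondegenerate equilibria this gives horizons of order $\varepsilon^{2/3}$ with several risk factors and $\varepsilon^{1/2}$ with one factor and nonlinear trading.
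4. With the exact equilibrium return as an additional input, the infimum of the mean-square error over the whole horizon is zero. With three or more modes, which requires at least four agents, it is not attained (Theorem 4.1).
5. For Euler schemes with $(L/\Delta t)$-Lipschitz networks, the floor survives as $\Delta t\to0$ if and only if $L\le1$ (Theorem 4.2).

The lower bounds concern the generator of [9, Algorithm 3.2], with the scalar state chosen in [9, Section 4]. The analysis in [9, Appendix B] gives the network the full state, and we do not contradict that version. We make no claims about training dynamics.

That neural ODE trajectories cannot cross is a known obstruction for deterministic input-output maps [5, 17]. The role of Lipschitz constant one in residual networks is also known [1]; see [10, 11] for the limits and the power of narrow residual networks. Here the initial state is a single point and the flow is driven by noise, so a network could try to record the past in the low-order digits of its position. Such signalling is classical in decentralized control [2, 14], where nonlinear policies can beat linear ones [15]. Theorem 3.4 shows that it gives no leading-order gain here. The exponent $2/5$ matches the small-ball exponent of twice integrated Brownian motion [4].

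Policies based on individual states and current prices have recently been advocated in macroeconomics, where prices alone are not Markov [12, 16]. Theorem 4.1 gives a model in which such policies nevertheless approximate the full-information strategy. We know of no earlier lower bound for the generator of [9].

**Organization of the Paper.** Section 2 describes the market. Section 3 states the lower bounds and the matching upper bounds. Section 4 varies the generator and checks the ten-agent example of [9]. The proofs are in the appendices.

**Notation.** The filtration $(\mathscr F_t)$ is generated by a Brownian motion $B$, which is one-dimensional except in Section 3.3 and Appendix C. Cameron–Martin paths carry the norm $(\int|\eta'|^2)^{1/2}$. Positive constants $c,C$ may change between lines and never depend on the network.

## 2. Market Equilibrium Models

### 2.1. Risk Sharing Economy

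The interest rate is zero. One risky asset, in supply $\bar s\ge0$, follows
$$dS_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad S_T=\alpha B_T+\beta T,\qquad \alpha>0 .$$
There are $N\ge2$ agents with pairwise distinct risk aversions $\gamma_n>0$. Agent $n$ has endowment volatility $\xi_nB_t$, where $\sum_n\xi_n=0$. The initial positions are $\varphi_{n,0}=\bar\gamma\bar s/\gamma_n$, with $\bar\gamma=(\sum_n1/\gamma_n)^{-1}$.

### 2.2. Individual Optimization Problems

For a cost level $\lambda>0$, agent $n$ chooses a square-integrable trading rate to maximize
$$J_n(\dot\varphi)=\mathbb E\int_0^T\Big(\varphi_t\mu_t-\frac{\gamma_n}2(\sigma_t\varphi_t+\xi_nB_t)^2-\frac\lambda2\dot\varphi_t^2\Big)dt .$$
In equilibrium, the optimal rates sum to zero.

### 2.3. Equilibrium

We use the equilibrium of Muhle-Karbe, Shi and Yang [13], which serves as the ground truth in [9], and write it in diagonal form.

On vectors with zero sum, define $(Mv)_n=\gamma_nv_n-N^{-1}\sum_i\gamma_iv_i$. The eigenvalues of $M$ are the $N-1$ distinct positive roots of $\sum_n(\gamma_n-m)^{-1}=0$, with eigenvectors $((\gamma_n-m)^{-1})_n$. Hence
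$$\xi_n=\sum_{j=1}^D\frac{r_j}{\gamma_n-m_j},\qquad r_j\ne0,$$
for distinct eigenvalues $m_1,\dots,m_D$. We call $D$ the *number of modes*. It is the dimension of the span of $\xi,M\xi,M^2\xi,\dots$, and it equals $N-1$ for generic $\xi$. Consider
$$a_j'=a_j^2-\frac{m_j\sigma^2}\lambda,\qquad k_j'=a_jk_j-\frac{m_j\sigma}\lambda,\qquad \sigma=\alpha-\lambda\sum_j\frac{r_jk_j}{m_j},\tag{2.1}$$
with $a_j(T)=k_j(T)=0$.

**Proposition 2.1** (see [13]). *System (2.1) has a global real-analytic solution, which depends only on $T-t$. Let $\dot y_j=-a_jy_j-k_jB$ with $y_{j,0}=0$. Then $\sigma$ and*
$$\varphi_{n,t}=\varphi_{n,0}+\sum_j\frac{r_jy_{j,t}}{\gamma_n-m_j},\qquad \mu_t=\bar\gamma\bar s\sigma_t^2+\sum_jr_j(\sigma_t^2y_{j,t}+\sigma_tB_t)\tag{2.2}$$
*form an equilibrium.*

Fix an agent $n$ and write $x=\varphi_n$. Put
$$c_j=\frac{r_j}{\gamma_n-m_j},\qquad \psi_j(t)=\exp\int_t^Ta_j,\qquad \chi_j=\frac{k_j}{\psi_j}.$$
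Then
$$x_t=x_0+\int_0^tK(t,u)B_u\,du,\qquad K(t,u)=-\sum_jc_j\psi_j(t)\chi_j(u).\tag{2.3}$$
Define
$$W(t)=(K\,\partial_t\partial_uK-\partial_tK\,\partial_uK)(t,t).$$
A time $t<T$ is *regular* if $K(t,t)W(t)\ne0$. At such a time we set $\kappa(t)=W(t)/K(t,t)$.

**Proposition 2.2.** *Let $p_i=(M^i\xi)_n$, and suppose $p_1(p_1p_3-p_2^2)\neq0$. Then all but finitely many $t\in[0,T)$ are regular. Moreover, $t=0$ is regular for all $T$ outside a discrete set.*

For $N\ge3$, the hypothesis holds for generic $\xi$.

## 3. Limits of the Generator

### 3.1. Generator with Own-Position Feedback

A *local feedback* is a Borel function $F(t,x,b)$ that is locally Lipschitz and of at most linear growth in $x$, uniformly for $(t,b)$ in compact sets. This includes networks of any size with a Lipschitz activation, also with different weights on finitely many time intervals. The input used in [9] is an affine change of $(x,b)$.

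Given a starting time $t_0$, the feedback produces a position and an error,
$$\dot{\hat x}_t=F(t,\hat x_t,B_t),\qquad \hat x_{t_0}=x_{t_0},\qquad e_t=\dot{\hat x}_t-\dot x_t .$$
We condition on $\mathscr F_{t_0}$ throughout. Thus the weights may be chosen with full knowledge of the market at $t_0$, and constants may depend on that state. The *horizon* of $F$ is
$$\tau_\varepsilon(F)=\sup\{h\le T-t_0:\ |e_t|\le\varepsilon\text{ for a.e. }t\in[t_0,t_0+h]\}.$$

The error also controls the generator's loss. For $t_0=0$ and equilibrium prices, the first-order condition gives
$$J_n(\dot x)-J_n(\dot{\hat x})=\frac12\,\mathbb E\int_0^T\big(\lambda e_t^2+\gamma_n\sigma_t^2(\hat x_t-x_t)^2\big)dt .$$

### 3.2. Theoretical Guarantees

**Theorem 3.1** (Error Floor). *If $D\le1$, a feedback affine in $(x,b)$ has zero error. If $D\ge2$, then for every $0<h\le T-t_0$ there is $C$ such that*
$$\mathbb P\Big(\int_{t_0}^{t_0+h}|e_t|\,dt\le\varepsilon\Big)\le C\varepsilon$$
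*for every local feedback and every $\varepsilon>0$. In particular, $\inf_F\mathbb E\int_{t_0}^{t_0+h}e_t^2\,dt>0$.*

**Theorem 3.2** (Optimal Horizon). *Let $t_0$ be regular. The following hold for all sufficiently small $\varepsilon$.*

1. *Every local feedback satisfies*
$$\mathbb P(\tau_\varepsilon(F)\ge h)\le2\exp(-ch\,\varepsilon^{-2/5})\quad\text{for all }h>0.$$
*Hence $\mathbb E\,\tau_\varepsilon(F)\le C\varepsilon^{2/5}$.*
2. *If $p\le1/2$ and $\mathbb P(\tau_\varepsilon(F)\ge h)\ge1-p$, then $h\le C(\varepsilon^2/\log(1/p))^{1/5}$.*
3. *Some network $F(t,x,b)$ with three $\tanh$ neurons satisfies*
$$\mathbb P\Big(\tau_\varepsilon(F)\ge c\big(\varepsilon^2/\log(1/p)\big)^{1/5}\Big)\ge1-p\quad\text{for all }p\in[\varepsilon^2,1/2].$$
*Hence $\mathbb E\,\tau_\varepsilon(F)\ge c\,\varepsilon^{2/5}$.*

The guarantee in [9, Theorem 3.3] asks for accuracy $3\sqrt\varepsilon$ with probability $1-c\sqrt\varepsilon$. For this generator, a regular starting time and fixed $c$, its stopping time must therefore have mean $O(\varepsilon^{1/5})$, whatever the number of parameters. For the trading rates, three neurons per agent already reach this order.

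### 3.3. The Exact Constant

The next result applies beyond the LQ model. Here $B$ is $d$-dimensional, $t_0=0$, and $x$ is any adapted target with deterministic initial value.

**Assumption 3.3.** The target satisfies $\dot x_t=F_0(t,x_t,B_t)+R_t$, where:

- $F_0$ is continuous and has bounded continuous derivatives in $(x,b)$, with $q=\nabla_bF_0(0,x_0,0)\ne0$.
- For some $\nu>1/2$, the process $R^h_t=h^{-\nu}R_{ht}$, viewed as a functional of the Brownian motion $h^{-1/2}B_{h\cdot}$, converges in $L^2([0,1]\times\Omega)$ to a functional $G$ as $h\to0$.
- The variables $\sup_{t\le1}|R_t^h|$ are bounded in $L^3$.

Set
$$U_t=\int_0^tq\cdot B_u\,du,\qquad \Sigma^2=\int_0^1\mathbb E\,\mathrm{Var}(G_t\mid B_t,U_t)\,dt .$$

**Theorem 3.4** (Regression Is Asymptotically Optimal). *Under Assumption 3.3, as $h\to0$,*
$$\inf_F\ \mathbb E\int_0^he_t^2\,dt=(\Sigma^2+o(1))\,h^{2\nu+1}.$$
*The infimum may be taken over all local feedbacks or over $\tanh$ networks.*

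*If $\Sigma>0$, fix a sufficiently small $p>0$. Then the supremum of the $h$ for which some local feedback satisfies $\mathbb P(\tau_\varepsilon(F)\ge h)\ge1-p$ has order $\varepsilon^{1/\nu}$ as $\varepsilon\to0$.*

The feedback may depend on $h$, and no bound is placed on its Lipschitz constant.

**Corollary 3.5.** *In the economy of Section 2, at a regular time $t_0$,*
$$\inf_F\ \mathbb E\int_{t_0}^{t_0+h}e_t^2\,dt=(1+o(1))\,\frac{\kappa(t_0)^2}{4320}\,h^6 .$$
*Feedbacks affine in $(x,b)$ attain this asymptotic value.*

**Corollary 3.6** (Smooth Equilibria). *Suppose the positions solve $\dot\varphi=V(t,\varphi,B)$ from a deterministic initial state, where $V$ is smooth with bounded derivatives of orders one to three. Evaluate all derivatives at the initial state. Suppose $q=\nabla_bV_n\ne0$, and put $\ell=\nabla_\varphi V_n$.*

1. *If $(\partial_bV)^\top\ell$ has a nonzero component $q_\perp$ orthogonal to $q$, then Theorem 3.4 applies with $\nu=3/2$ and $\Sigma^2=|q_\perp|^2/48$.*
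2. *If $d=1$ and $\ell\cdot(q\,\partial_b^2V-\partial_b^2V_n\,\partial_bV)\ne0$, then it applies with $\nu=2$ and $\Sigma>0$.*

Smoothness is a hypothesis here, as it is in [9]. We do not verify it for $3/2$-power costs.

## 4. Ablation Study for LQ Preferences

We return to the economy of Section 2 with $t_0=0$. Write $\|e\|^2=\mathbb E\int_0^Te_t^2\,dt$.

### 4.1. The Return as an Input

Agents in [9] observe $\mu_t$, but their networks do not receive it. Suppose instead that
$$\dot{\hat x}_t=F(t,\hat x_t,B_t,\mu_t),$$
where $\mu$ is the exact equilibrium return (2.2).

**Theorem 4.1** (One Price Suffices). *For every $D$, the infimum of $\|e\|$ over $\tanh$ networks $F(t,x,b,\mu)$ is zero. If $D\ge3$, every such feedback that is $L$-Lipschitz in $x$ satisfies $\|e\|\ge c/(1+L)$.*

For $D\ge3$, the equilibrium rate is not a function of these four inputs. The approximating network extracts the missing information from the recent path of $\mu$ and stores it in small displacements of its own position.

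### 4.2. Time Discretization

On the grid $t_k=k\Delta t$, with $T/\Delta t$ an integer, consider
$$\dot{\hat x}_t=F^k(\hat x_{t_k},B_{t_k}),\qquad t_k\le t<t_{k+1}.$$
Let $\mathcal E(L,\Delta t)$ be the infimum of $\|e\|$ over $\tanh$ networks $F^k$ that are $(L/\Delta t)$-Lipschitz in $x$.

**Theorem 4.2** (Sharp Threshold). *Let $D\ge2$. Then*
$$\liminf_{\Delta t\to0}\mathcal E(L,\Delta t)>0\quad\text{if }L\le1,\qquad \lim_{\Delta t\to0}\mathcal E(L,\Delta t)=0\quad\text{if }L>1 .$$

### 4.3. The Ten-Agent Model

The quadratic-cost experiment in [9] uses $\gamma=(1,1.1,\dots,1.9)$ and
$$\xi=(28.9,\,14.9,\,11.8,\,-14,\,-19.1,\,-27,\,22.2,\,31.5,\,-26.3,\,-22.9).$$
Starting from $p_0=\xi_n$, exact arithmetic gives
$$p_1=\gamma_np_0+2.777,\qquad p_2=\gamma_np_1+3.76725,\qquad p_3=\gamma_np_2+5.4630525 .$$
The rounded values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
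|---|---|---|---|---|---|---|---|---|---|---|
| $p_1$ | 31.7 | 19.2 | 16.9 | −15.4 | −24.0 | −37.7 | 38.3 | 56.3 | −44.6 | −40.7 |
| $p_1p_3-p_2^2$ | 39.5 | 11.1 | 1.8 | −22.9 | −18.7 | −7.1 | −35.8 | −67.2 | 44.5 | 54.8 |

Proposition 2.2 therefore applies to every agent. The determinant of $(p_0,p_1,p_2)$ over the first three agents is $27.33\ldots$, so $D\ge3$. Thus Theorems 3.1, 4.1 and 4.2 apply in full, and Theorem 3.2 and Corollary 3.5 apply at all but finitely many starting times. The floor may be numerically small, so this is consistent with the accuracy reported in [9].

## 5. Conclusion

With own-position feedback, the short horizon in the guarantee of [9] is necessary for generic benchmark economies with at least three agents. We have found its optimal order and the exact leading mean-square error at regular times. Supplying the equilibrium return removes the floor in mean square. We do not know whether it also permits uniform approximation of the rates, with high probability, on a fixed horizon. Our lower bounds do not cover generators with a second internal state, such as wealth.

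## Appendix A. Structure of the Equilibrium

Write $\theta=T-t$.

**Proof of Proposition 2.1.** Solving (2.1) backward gives $0\le a_j\le(m_j/\lambda)\int_t^T\sigma^2$. Since $a_j\ge0$ and $\sigma$ is affine in $k$, Gronwall's inequality bounds $k$ on bounded intervals. It then bounds $a$. The solution is therefore global, and it is analytic because the system is polynomial.

By (2.1),
$$\lambda\,d\dot y_j=m_j(\sigma^2y_j+\sigma B)\,dt-\lambda k_j\,dB,\qquad \dot y_{j,T}=0 .$$
Using $m_j/(\gamma_n-m_j)=\gamma_n/(\gamma_n-m_j)-1$, we obtain
$$\lambda\dot\varphi_{n,t}=\mathbb E\Big[\int_t^T\big(\mu_u-\gamma_n\sigma_u(\sigma_u\varphi_{n,u}+\xi_nB_u)\big)du\ \Big|\ \mathscr F_t\Big].$$
This is the first-order condition for the strictly concave functional $J_n$. The market clears because each eigenvector has zero sum. Finally,
$$S_t=\alpha B_t+\beta T-\bar\gamma\bar s\int_t^T\sigma^2+\lambda\sum_j\frac{r_j}{m_j}\dot y_{j,t}$$
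has drift $\mu$, volatility $\sigma$ and the required terminal value. ∎

Equations (2.1) also give
$$\psi_j''=\frac{m_j\sigma^2}\lambda\psi_j,\quad \psi_j(T)=1,\quad \psi_j'(T)=0,\qquad \chi_j=\frac{m_j}{\lambda\psi_j^2}\int_t^T\sigma\psi_j .\tag{A.1}$$
Since $\sigma(T)=\alpha>0$, the zeros of $\sigma$ are isolated and $a_j(t)>0$ for $t<T$.

**Lemma A.1.**

1. *On every interval, the functions $\psi_j$ are linearly independent, and so are the $\chi_j$.*
2. *For $0<t<T$, the Gaussian vector $(B_t,y_{1,t},\dots,y_{D,t})$ is nondegenerate.*
3. *If $D\ge3$, the vectors $(1)_j$, $(m_j)_j$ and $(a_j(t))_j$ are independent for all but finitely many $t$.*

*Proof.* Hold the function $\sigma$ fixed and regard $m=m_j$ as a variable in (A.1). The Taylor coefficients in $\theta$ are polynomials in $m$. Every monomial $m^i\theta^l$ in $\psi$ has $l\ge2i$. In $\chi$ and in $a=\partial_\theta\psi/\psi$, every monomial has $i\ge1$ and $l\ge2i-1$.

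The monomials attaining equality involve only the constant term $\alpha$ of $\sigma$. With $\omega=\alpha\sqrt{m/\lambda}$, they sum respectively to
$$\cosh\omega\theta,\qquad \frac\omega\alpha\,\frac{\sinh\omega\theta}{\cosh^2\omega\theta},\qquad \omega\tanh\omega\theta .$$
All even Taylor coefficients of $\cosh$ are nonzero. So are all odd coefficients of $\sinh/\cosh^2=-\mathrm{sech}'$, since the even Euler numbers are nonzero. Thus the coefficients of $\theta^{2i}$ in $\psi$ and of $\theta^{2i-1}$ in $\chi$ have degree exactly $i$ in $m$.

A linear relation on an interval extends to $\theta=0$ by analyticity. Its coefficients then annihilate $(m_j^i)_j$ for every $i\ge1$, and so they vanish. This proves part 1.

For part 2, recall that $y_{j,t}=-\psi_j(t)\int_0^t\chi_jB$. A variable $bB_t+\int_0^tfB$ is the Wiener integral of $b+\int_\cdot^tf$, so it vanishes only if $b=0$ and $f=0$. Now apply part 1.

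For part 3, the coefficient of $\theta^3$ in $a$ has degree exactly two in $m$. Hence $\det(1,m_j,a_j)_{j\le3}$ is a nonzero analytic function. ∎

**Proof of Proposition 2.2.** With $\omega_j^2=\alpha^2m_j/\lambda$, equation (A.1) gives
$$\psi_j=1+\tfrac12\omega_j^2\theta^2+O(\theta^3),\qquad \chi_j=\frac{m_j}\lambda\Big(\int_t^T\sigma\Big)\big(1-\tfrac56\omega_j^2\theta^2+O(\theta^3)\big).$$
By the Cauchy–Binet formula,
$$W=\sum_{i<j}c_ic_j(\psi_i\psi_j'-\psi_j\psi_i')(\chi_i\chi_j'-\chi_j\chi_i').$$
Since $p_l=\sum_jc_jm_j^l$, we have $\sum_{i<j}c_ic_jm_im_j(m_i-m_j)^2=p_1p_3-p_2^2$. Therefore
$$K(t,t)=-\frac\alpha\lambda p_1\theta+O(\theta^2),\qquad W(t)=-\frac{5\alpha^6}{3\lambda^4}(p_1p_3-p_2^2)\theta^4+O(\theta^5).$$
Both are nonzero analytic functions of $\theta\ge0$ that do not otherwise depend on $T$. ∎

We also need to replace feedbacks by networks. We use Hornik's theorem [8]: $\tanh$ networks with one hidden layer approximate any $C^1$ function in the $C^1$ norm on compact sets.

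**Lemma A.2.** *Let $f$ be bounded, Borel and $L$-Lipschitz in its coordinate $x$, and let $L'>L$. There are uniformly bounded $\tanh$ networks $f_i$, each $L'$-Lipschitz in $x$, that converge to $f$ at its continuity points.*

*Proof.* Mollify $f$ at scale $1/i$. Approximate the result in $C^1$, within $\min(1/i,L'-L)$, on the cube with sides $[-i,i]$. Precompose this network with $z\mapsto i\tanh(z/i)$ in each coordinate. That map is 1-Lipschitz, takes values in the cube, and tends to the identity. ∎

Suppose the trajectory generated by $f$ is at a continuity point for almost every time and sample. Gronwall's inequality and dominated convergence then show that the rates generated by $f_i$ converge in $L^2$. A feedback that is Lipschitz in $x$ and grows linearly can first be truncated, by the same argument.

## Appendix B. The Floor and the Horizon

Two solutions of $\dot{\hat x}=F(t,\hat x,B)$ cannot exchange order on an interval where their driving paths agree. This follows from uniqueness.

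**Lemma B.1** (Crossing). *Let $t_0\le s<t_1<t_2\le T$. Let $\eta$ be a Cameron–Martin path of norm one, supported in $[s,t_1]$, such that*
$$\int K(t_1,u)\eta(u)\,du\ge\delta,\qquad \int K(t_2,u)\eta(u)\,du\le-\delta$$
*for some $\delta>0$. Then every local feedback satisfies*
$$\mathbb P\Big(\int_s^{t_2}|e_t|\,dt\le\varepsilon\ \Big|\ \mathscr F_s\Big)\le\mathbb P(|Z|\le\varepsilon/\delta),$$
*where $Z$ is standard normal.*

*Proof.* Write $B=B^\perp+Z\eta$, where $Z=\int\eta'\,dB$ is independent of $B^\perp$. The path $B^\perp$ determines $\mathscr F_s$. Fix it, and suppose that two values $z>z'$ of $Z$ both satisfy the error bound.

The two paths agree before $s$, so they have the same value of $\hat x_s-x_s$. On $[s,t_2]$, the difference of their generated positions is therefore within $2\varepsilon$ of the difference of their equilibrium positions. By (2.3), the latter is at least $(z-z')\delta$ at $t_1$ and at most $-(z-z')\delta$ at $t_2$.

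The paths also agree after $t_1$. Order preservation thus forces $(z-z')\delta\le2\varepsilon$. The successful values of $Z$ lie in an interval of length $2\varepsilon/\delta$, whose Gaussian measure is largest when it is centered. ∎

**Proof of Theorem 3.1.** If $D=0$, there is no trading. If $D=1$, then $\dot x=-a_1(x-x_0)-c_1k_1B$.

Let $D\ge2$ and $t_0<t_1<t_0+h$. By Lemma A.1, there is $t_2\in(t_1,t_0+h]$ such that $(\psi_j(t_1))_j$ and $(\psi_j(t_2))_j$ are not proportional. By the same lemma, $K(t_1,\cdot)$ and $K(t_2,\cdot)$ are linearly independent on $[t_0,t_1]$. Some smooth $\eta$ with compact support in $(t_0,t_1)$ therefore integrates against them to $1$ and $-1$. Normalize $\eta$ and apply Lemma B.1 with $s=t_0$. ∎

**Proof of Theorem 3.2.**

*Step 1 – Crossing on a short block.* Choose $h_0>0$ such that $W$ has no zero on $[t_0,t_0+h_0]$. Fix smooth functions $\phi_0,\phi_1$, compactly supported in $(0,1)$, with $\int\phi_j(v)v^i\,dv=\delta_{ij}$ for $i,j\in\{0,1\}$.

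For a block $[s,s+2w]$ in this interval, consider the matrix
$$A_{ij}=\int_0^1K(s+iw,s+wv)\phi_j(v)\,dv,\qquad i\in\{1,2\},\quad j\in\{0,1\}.$$
At the point $(s,s)$, Taylor's formula shows that its first row is
$$\big(K+O(w),\ w\,\partial_uK+O(w^2)\big),$$
and that its second row minus its first is
$$\big(w\,\partial_tK+O(w^2),\ w^2\partial_t\partial_uK+O(w^3)\big).$$
Thus $\det A=w^2W(s)+O(w^3)$. After decreasing $h_0$, we have $\|A^{-1}\|\le Cw^{-2}$.

Let $\phi$ be the combination of $\phi_0,\phi_1$ with coefficient vector $A^{-1}(1,-1)^\top$. The path $\sqrt w\,\phi((\cdot-s)/w)$ has norm at most $Cw^{-2}$. Its integrals against $K(s+w,\cdot)$ and $K(s+2w,\cdot)$ are $w^{3/2}$ and $-w^{3/2}$. After normalization, Lemma B.1 applies with $\delta=cw^{7/2}$. Hence
$$\mathbb P\big(|e|\le\varepsilon\text{ a.e. on }[s,s+2w]\ \big|\ \mathscr F_s\big)\le\mathbb P\big(|Z|\le C\varepsilon w^{-5/2}\big).\tag{B.1}$$

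*Step 2 – Upper bounds on the horizon.* Let $w$ be a large fixed multiple of $\varepsilon^{2/5}$, so that (B.1) is at most $1/2$. Successive conditioning gives
$$\mathbb P(\tau_\varepsilon\ge h)\le2^{-\lfloor\min(h,h_0)/(2w)\rfloor}.$$
Since $\min(h,h_0)\ge hh_0/T$ for $h\le T$, part 1 follows.

For part 2, use one block with $2w=\min(h,h_0)$. Gaussian tail bounds and $p\le1/2$ give $\varepsilon w^{-5/2}\ge c\sqrt{\log(1/p)}$. For small $\varepsilon$ this excludes $h>h_0$, and the claim follows.

*Step 3 – An affine feedback.* Shift the time origin to $t_0$ and subtract $B_{t_0}$ from $B$. Then
$$x_t=\bar x(t)+\int_0^tK(t,u)B_u\,du,$$
where $\bar x$ is smooth and deterministic. Put $\Lambda=(\partial_tK/K)(0,0)$ and
$$F_0(t,x,b)=\bar x'(t)+K(t,t)b+\Lambda(x-\bar x(t)).$$
Then $\dot x_t=F_0(t,x_t,B_t)+R_t$, where
$$R_t=\int_0^t(\partial_tK-\Lambda K)(t,u)B_u\,du=\int_0^t\big(\kappa u+\tilde\kappa t+O(t^2)\big)B_u\,du .\tag{B.2}$$
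Here $\kappa=\kappa(t_0)$ and $\tilde\kappa$ is a constant. In particular, $|R_t|\le Ct^2B_t^*$, where $B_t^*=\sup_{u\le t}|B_u|$.

*Step 4 – Three neurons.* Taylor expansion in $t$ gives
$$F_0=\ell_0(x,b)+t\,\ell_1(t,b)+O(t^3+t^2|b|),$$
with $\ell_0,\ell_1$ affine. As $\rho\to0$, locally uniformly,
$$\frac{\tanh(1+\rho(t+\ell_1))-\tanh(1+\rho(t-\ell_1))}{2\rho^2\tanh''(1)}=t\,\ell_1+\frac{\tanh'(1)}{\rho\tanh''(1)}\,\ell_1+O(\rho).$$
A third neuron approximates any affine function on a compact set. Three neurons thus approximate $\ell_0+t\ell_1$ within $\varepsilon^{6/5}$ on $\{t,|b|,|x-x_0|\le1\}$.

Let $h\le\varepsilon^{2/5}$. On $\{B_h^*\le1\}$, the trajectory stays in this set up to time $h$ when $\varepsilon$ is small. Gronwall's inequality gives
$$\sup_{t\le h}|e_t|\le C(h^2B_h^*+\varepsilon^{6/5}).$$
Consequently,
$$\mathbb P(\tau_\varepsilon<h)\le2e^{-c\varepsilon^2/h^5}+2e^{-1/(2h)} .$$
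Take $h$ to be a small multiple of $(\varepsilon^2/\log(1/p))^{1/5}$. The first term is at most $p/2$, and the second is at most $\varepsilon^2/2$. This proves part 3. ∎

## Appendix C. The Regression Theorem

**Proof of Theorem 3.4.**

*Step 1 – Rescaling.* Let $\bar x'=F_0(t,\bar x,0)$ with $\bar x(0)=x_0$. For $t\in[0,1]$, put
$$X_t=h^{-3/2}(x_{ht}-\bar x(ht)),\qquad \hat X_t=h^{-3/2}(\hat x_{ht}-\bar x(ht)),\qquad \delta=h^{\nu-1/2}.$$
From now on, $B$ denotes the rescaled Brownian motion and $\|\cdot\|$ the norm of $L^2([0,1]\times\Omega)$. Define
$$f_h(t,X,b)=h^{-1/2}\big[F_0(ht,\bar x(ht)+h^{3/2}X,h^{1/2}b)-F_0(ht,\bar x(ht),0)\big].$$
Then $f_h(t,0,0)=0$ and $|\partial_Xf_h|\le Ch$. Also, $\nabla_bf_h$ is bounded and tends to $q$ locally uniformly. We have
$$\dot X=f_h(t,X,B)+\delta R^h,\qquad \dot{\hat X}=f_h(t,\hat X,B)+\delta v^h,$$
where the second equation defines the adapted functional $v^h$. The rescaled error $e^h_t=h^{-\nu}e_{ht}$ satisfies
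$$|e^h_t-(v^h_t-R^h_t)|\le Ch\int_0^t|e^h_u|\,du .\tag{C.1}$$
It therefore suffices to prove that $\inf_F\|v^h-R^h\|^2\to\Sigma^2$. Note that if $\|v^h\|$ stays bounded, then $\sup_t|\hat X_t-U_t|\to0$ in $L^2$.

*Step 2 – Upper bound.* Let $g$ be continuous and Lipschitz in its last two arguments. The choice $v^h_t=g(t,\hat X_t,B_t)$ defines a local feedback, and $v^h\to g(t,U_t,B_t)$ in $L^2$. Such functions approximate $\mathbb E[G_t\mid U_t,B_t]$ arbitrarily well. The upper limit is thus at most $\Sigma^2$. By Lemma A.2 and the remark after it, networks achieve the same bound.

*Step 3 – A coupling.* For the lower bound, take any sequence of feedbacks with $h\to0$ and $\|v^h\|$ bounded. Pass to a subsequence with $v^h\rightharpoonup v$ weakly. The limit is adapted. For a Cameron–Martin path $\phi$, set
$$\mathcal D_\phi=\exp\Big(\int\phi'\cdot dB-\tfrac12\int|\phi'|^2\Big),\qquad \mathcal S_u(\phi)=\mathbb E[v_u\mathcal D_\phi].$$
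Let $0<s'<s<t\le1$, and let $\eta$ be a Cameron–Martin path supported in $[0,s']$ with $\int q\cdot\eta=0$. We claim that
$$\int_s^t\mathcal S_u(\phi+\eta)\,du\ge\int_s^t\mathcal S_u(\phi)\,du .\tag{C.2}$$

Fix $\vartheta>0$ and $0<w<s-s'$. Choose a Cameron–Martin path $\zeta$ of norm one, supported in $[s-w,s]$, with $\int q\cdot\zeta\ne0$. Write $B=B^\perp+Z\zeta$ and consider
$$\omega=B^\perp+Z\zeta+\phi,\qquad \omega'=B^\perp+Z'\zeta+\phi+\eta .$$
Each of $Z,Z'$ will be standard normal and independent of $B^\perp$. The two paths then have the laws of $B+\phi$ and $B+\phi+\eta$, and they agree after time $s$.

The values $\hat X_{s-w}(\omega)$ and $\hat X_{s-w}(\omega')$ depend only on $B^\perp$. They have the same limit in probability, because $\int q\cdot\eta=0$. Continue these two values to time $s$ using the equation $\dot X=f_h$ alone, and call the results $Y$ and $Y'$.

Given $B^\perp$, these are functions of $Z$ and $Z'$ respectively. Along a subsequence, for almost every $B^\perp$, both functions converge in $C^1_{\rm loc}(\mathbb R)$ to the same affine function with slope $\int q\cdot\zeta$. This follows from the bounds on $f_h$ and its variational equation. By a change of variables, the conditional laws of $Y+\delta\vartheta$ and $Y'$ converge in total variation to the same Gaussian law. A maximal coupling, conditional on $B^\perp$, therefore lets us choose $(Z,Z')$ so that
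$$\mathbb P(Y'=Y+\delta\vartheta)\to1 .$$

*Step 4 – Order preservation.* Put
$$H(a,b)=\int_a^b\big(|v^h_u(\omega)|+|v^h_u(\omega')|\big)du .$$
The Cameron–Martin formula and Hölder's inequality give $\|H(a,b)\|_{L^{3/2}}\le C\sqrt{b-a}$, with $C$ independent of $h,w,\vartheta$. Hence the event
$$A=\{Y'=Y+\delta\vartheta,\ \ 2H(s-w,s)\le\vartheta\}$$
satisfies $\mathbb P(A^c)\le o(1)+C\sqrt w/\vartheta$.

Let $\Gamma_u=\hat X_u(\omega')-\hat X_u(\omega)$. On $A$, Gronwall's inequality gives $0\le\Gamma_s\le2\delta\vartheta$ for small $h$. Order preservation gives $\Gamma_t\ge0$. Gronwall's inequality also gives $\sup_{[s,t]}|\Gamma|\le C\delta(\vartheta+H(0,1))$. Subtracting the two equations for $\hat X$, we find that on $A$,
$$\int_s^t\big(v^h_u(\omega')-v^h_u(\omega)\big)du\ge-2\vartheta-Ch(\vartheta+H(0,1)).$$
The contribution of $A^c$ to the expectation of the left side is at most $C\,\mathbb P(A^c)^{1/3}$ in absolute value. Letting $h\to0$ yields
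$$\int_s^t\big(\mathcal S_u(\phi+\eta)-\mathcal S_u(\phi)\big)du\ge-2\vartheta-C(\sqrt w/\vartheta)^{1/3}.$$
Now let $w\to0$ and then $\vartheta\to0$. This proves (C.2).

*Step 5 – Identification of the limit.* Replacing $(\phi,\eta)$ by $(\phi+\eta,-\eta)$ gives equality in (C.2). Differentiate in $t$ for countable dense families of $\phi$ and $\eta$, and use the continuity of $\mathcal S_u$. For almost every $u$, the function $\mathcal S_u$ is then invariant under all shifts $\eta$ supported in $[0,u]$ with $\int q\cdot\eta=0$. By adaptedness, it is also invariant under shifts supported in $[u,1]$.

These shifts span the orthogonal complement of the Cameron–Martin directions representing $B_u$ and $U_u$. Let $\pi$ be the orthogonal projection onto the span of those directions. Then
$$\mathcal S_u(\phi)=\mathcal S_u(\pi\phi),\qquad \mathcal D_{\pi\phi}=\mathbb E[\mathcal D_\phi\mid B_u,U_u].$$
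Thus $v_u-\mathbb E[v_u\mid B_u,U_u]$ is orthogonal to every $\mathcal D_\phi$. These exponentials span a dense subspace of $L^2$, so $v_u$ is a function of $(B_u,U_u)$. Weak lower semicontinuity now gives
$$\liminf\|v^h-R^h\|^2\ge\|v-G\|^2\ge\Sigma^2 .$$

*Step 6 – The horizon.* The feedback $F_0$ has $v^h=0$. By (C.1), it satisfies $\sup|e^h|\le C\sup|R^h|$. It therefore attains a horizon of order $\varepsilon^{1/\nu}$ at any fixed confidence level.

Conversely, suppose that feedbacks with $h\to0$ satisfy $\mathbb P(\operatorname{ess\,sup}|e^h|>c)\le p$, where $c\le1/2$. Truncate $F-F_0$ at $\pm(L+1)h^\nu$. This gives another local feedback, with associated process $\tilde v^h$. By (C.1), truncation does not change the trajectory on
$$A=\{\operatorname{ess\,sup}|e^h|\le c,\ \sup|R^h|\le L\}.$$
Moreover, $\mathbb P(A^c)\le p+CL^{-3}$, and
$$\|\tilde v^h-R^h\|^2\le4c^2+2(L+1)^2\,\mathbb P(A^c)+C\,\mathbb P(A^c)^{1/3}.$$
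For large $L$, for $p\le L^{-3}$ and for small $c$, the right side is below $\Sigma^2/2$. This contradicts Step 5. Hence accuracy $ch^\nu$ cannot be maintained up to a small time $h$ with probability $1-p$. ∎

**Proof of Corollary 3.5.** By (B.2), Assumption 3.3 holds with $\nu=5/2$, $q=K(t_0,t_0)$ and
$$G_t=\kappa\int_0^tuB_u\,du+\tilde\kappa\,t\int_0^tB_u\,du .$$
The second term is a function of $(t,U_t)$. The first is $\kappa\int_0^t\frac12(t^2-u^2)\,dB_u$.

The variables $B_t$ and $U_t$ span the Wiener integrals of affine functions. The squared distance in $L^2(0,t)$ from $u^2/2$ to these functions is $t^5/720$. Hence
$$\Sigma^2=\kappa^2\int_0^1\frac{t^5}{720}\,dt=\frac{\kappa^2}{4320}.$$
The conditional mean of $G_t$ is linear in $(U_t,B_t)$, with polynomial coefficients in $t$. Step 2 above therefore gives an affine feedback. ∎

**Proof of Corollary 3.6.** Translate the initial time and Brownian value to zero. Let $\varphi^0$ solve the equation with $B=0$, and put $z=\varphi-\varphi^0$. All remainders below hold uniformly on $[0,h]$ in every $L^p$.

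For part 1, take $F_0(t,x,b)=V_n(t,\varphi^0_t,b)$. Taylor's formula gives
$$z_t=\partial_bV\int_0^tB+O(h^2),\qquad R_t=\ell\cdot z_t+O(h^2).$$
Thus $G_t=((\partial_bV)^\top\ell)\cdot\int_0^tB$. Its conditional variance is $|q_\perp|^2t^3/12$, which integrates to $|q_\perp|^2/48$.

For part 2, take
$$F_0(t,x,b)=V_n\big(t,\ \varphi^0_t+(x-\varphi^0_{n,t})\,\partial_bV/q,\ b\big).$$
Now
$$z_t=\partial_bV\int_0^tB+\tfrac12\partial_b^2V\int_0^tB^2+O(h^{5/2}),$$
and $R_t=\ell\cdot(z_t-z_{n,t}\partial_bV/q)+O(h^{5/2})$. So $G_t$ is a nonzero multiple of $\int_0^tB^2$. A nonzero shift with zero endpoint and zero integral changes this variable while preserving $(B_t,U_t)$. Hence $\Sigma>0$. ∎

## Appendix D. Removing the Floor

**Proof of Theorem 4.1.** We may assume $D\ge1$.

*Step 1 – Reading the rate from the return.* For $t\ge s$, formula (2.2) reads
$$\mu_t=\bar\gamma\bar s\sigma_t^2+\sigma_tB_t\sum_jr_j+\sigma_t^2\sum_jr_j\psi_j(t)\Big(\frac{y_{j,s}}{\psi_j(s)}-\int_s^t\chi_jB\Big).$$
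The functions $\sigma^2\psi_j$ are independent on $[s,s+w]$. A continuous test function can therefore have any prescribed integrals against them.

Integrate $\mu$ against such a function and subtract the constant and the terms in $B$, using Fubini's theorem. This recovers any linear combination of the $y_{j,s}$ exactly. Also, $w^{-1}\int_s^{s+w}B\to B_s$. Hence there are continuous functions $g_w$, affine in $(b,\mu)$, such that
$$\zeta_w=\int_s^{s+w}g_w(t,B_t,\mu_t)\,dt\longrightarrow\dot x_s\quad\text{a.s. as }w\to0 .$$

*Step 2 – A grid of lines.* Fix $\delta>0$ and positive integers $I,J$, and put $\Delta=T/J$. Consider the lines
$$t\mapsto x_0+\delta(it+l\Delta),\qquad |i|\le I,\quad l\in\mathbb Z .$$
Distinct lines meet only at multiples of $\Delta/(2I)!$, which we call *junction times*. At a multiple of $\Delta$, every point on one of the lines lies on lines of all $2I+1$ slopes.

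Define a path $x^\circ$ starting at $x_0$. At each junction time $s<T$, it follows the line through its current point whose slope is nearest to $\dot x_s$. Ties have probability zero: $\dot x_0=0$, and at later times $\dot x_s$ has a density by Lemma A.1 and $a_j>0$.

The current slope is always available. So for $j\Delta\le t<(j+1)\Delta$,
$$|\dot x^\circ_t-\dot x_t|\le\operatorname{dist}\big(\dot x_{j\Delta},\,\delta\{-I,\dots,I\}\big)+(2I)!\sup_{|u-u'|\le\Delta}|\dot x_u-\dot x_{u'}| .$$
Choosing $\delta$ small, then $I$ large, and then $J$ large makes $\|\dot x^\circ-\dot x\|$ arbitrarily small. It remains to approximate $\dot x^\circ$ by a feedback.

*Step 3 – One junction.* Let $s<s'$ be consecutive junction times. There are finitely many possible points $z_i$ at time $s$, each with a finite set $V_i$ of available slopes. For $0<w<s'-s$, the wedges
$$\mathcal W_i=\big\{(t,x):\ s+w\le t\le s',\ \ x-z_i\in(t-s-w)[\min V_i,\max V_i]\big\}$$
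are disjoint compact sets. Indeed, they are delayed copies of wedges whose boundary lines start at distinct points and do not meet before $s'$.

Take $w<\delta/2$. Let $Q_i:\mathbb R\to[\min V_i,\max V_i]$ be Lipschitz. Require it to equal the nearest-point map onto $V_i$ outside the $w$-neighborhoods of the midpoints between consecutive slopes. For $\rho>0$, define a feedback as follows.

- On $[s,s+w)$, use $\rho g_w(t,b,\mu)$, truncated at $\pm\delta I$.
- On $[s+w,s')$, use $Q_i\big((x-z_i)/(t-s-w+\rho)\big)$ near $\mathcal W_i$. Join these functions by Lipschitz cutoffs with disjoint supports, chosen independently of $\rho$.

This feedback is bounded by $\delta I$, Lipschitz in $x$, and continuous except at finitely many times.

Start at $z_i$, and let $v\in V_i$ be nearest to $\dot x_s$. Take $w$ small and then $\rho$ small. With probability arbitrarily close to one, the truncation is inactive, $Q_i=v$ between $\zeta_w$ and $v$, and $\rho\zeta_w$ is smaller than the width of the neighborhood of $\mathcal W_i$. On this event,
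$$\hat x_t=z_i+\rho\zeta_w+v(t-s-w),\qquad s+w\le t\le s'.$$
To check this, observe that the argument of $Q_i$ along this path is a convex combination of $\zeta_w$ and $v$. Thus the rate and the endpoint approximate those of the required segment arbitrarily well in $L^2$.

*Step 4 – Concatenation.* Construct the feedback backward through the junction times. Suppose that on $[s',T]$ it approximates the continuation of $x^\circ$ from each possible point. The rate it generates is a Lipschitz function of the starting point, with a deterministic constant. We can therefore choose $w$ and $\rho$ on $[s,s']$ so that the additional error is as small as desired.

There are finitely many junctions and possible points. This induction produces a bounded feedback with $\|\dot{\hat x}-\dot x^\circ\|$ arbitrarily small. Lemma A.2 replaces it by a network.

*Step 5 – The Lipschitz constant.* Let $D\ge3$. In the coordinates $(c_jy_j)_j$, and modulo constants and $B_t$, the variables $x_t$, $\mu_t$ and $\dot x_t$ have coefficient vectors
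$$(1)_j,\qquad \sigma_t^2(\gamma_n-m_j)_j,\qquad (-a_j(t))_j .$$
By Lemma A.1, $\mathrm{Var}(\dot x_t\mid x_t,B_t,\mu_t)>0$ for almost every $t$. Hence
$$c\le\|F(\cdot,x,B,\mu)-\dot x\|\le\|e\|+L\|\hat x-x\|\le(1+LT)\|e\| .\qquad∎$$

**Proof of Theorem 4.2.** If $L\le1$, the map $x\mapsto x+uF^k(x,b)$ is nondecreasing for $0\le u\le\Delta t$. Lemma B.1 therefore remains valid when $s=0$ and $t_1$ is a grid point. Use the path $\eta$ from the proof of Theorem 3.1, and move $t_1$ to the next grid point. For small $\Delta t$, the hypotheses hold with $\delta/2$ in place of $\delta$. This gives a floor independent of $\Delta t$.

Now let $1<L'<L$.

*Step 1 – A finite tree.* Choose times $0=s_0<\dots<s_J=T$ and a step function $Q$ with finitely many values. By (2.3) and Riemann sums, these can be chosen so that $\dot x$ is arbitrarily close in $L^2$ to a process whose value on $[s_j,s_{j+1})$ is a function of $Q(B_{s_1}),\dots,Q(B_{s_j})$.

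The integral of this process follows a finite tree of line segments in the $(t,x)$-plane. Perturb the slopes slightly so that, within each period:

- the slopes are distinct;
- the endpoints are distinct;
- no three segments share a point other than a common starting point.

Each condition excludes the zero set of a nonzero polynomial in the slopes. Now move each $s_j$ to the next grid point. For small $\Delta t$, these conditions persist with uniform margins, and the rate changes by $o(1)$ in $L^2$.

*Step 2 – Crossing in one step.* Let $g_k$ be the gap between two segments at grid time $t_k$. We arrange that
$$|g_{k+1}-g_k|\le L'|g_k|,\tag{D.1}$$
except at a common starting point. For small $\Delta t$, this holds whenever the segments are a fixed positive distance apart. It also holds after a common starting point, since the gap then grows linearly from zero.

It remains to treat a crossing. Measure the gap in units of the relative displacement per step. Choose signs and indices so that $g_k=f-k$ with $f\in[1,2)$. For $k\ge1$, move one of the two segments so that the gap becomes
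$$\tilde g_k=-\min\big\{2^{k-1}(L'-1)f,\ \max(k-f,1)\big\}.$$
Then $|\tilde g_1-g_0|\le L'f$. Subsequently, $|\tilde g_k|$ is nondecreasing and at most doubles at each step. So (D.1) holds throughout.

We have $\tilde g_k=g_k$ once $k$ exceeds a constant depending only on $L'$. Each crossing therefore changes a bounded number of positions by $O(\Delta t)$, at a place where all other segments are a positive distance away. The rates stay bounded, (D.1) is preserved for the other pairs, and the total change in the rate is $o(1)$ in $L^2$.

*Step 3 – The networks.* At each grid time, assign to every possible position the slope of its modified segment. At a branching time, use the segment selected by $Q(b)$. For every fixed $b$, condition (D.1) makes this assignment $(L'/\Delta t)$-Lipschitz on the finite set of positions.

Extend it by linear interpolation, and by constants outside the extreme positions. The resulting Euler scheme follows the modified tree exactly. Its feedbacks are bounded, and they are discontinuous only at finitely many values of $b$, which are hit with probability zero. By Lemma A.2 and induction over the grid, networks with Lipschitz constant $L/\Delta t$ reproduce its rates arbitrarily well in $L^2$.

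Let $\Delta t\to0$ and then refine the tree. This proves that $\mathcal E(L,\Delta t)\to0$. ∎
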